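# Implicit regularization by the two-step inertial Bregman algorithm: convex and nonconvex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solution the two-step inertial Bregman proximal alternating linearized minimization algorithm returns when a problem has many. On a linear system $Ax=b$, the kernel $\phi$ and the inertial parameters $\alpha_1,\alpha_2$ produce the implicit regularizer $\psi=D_\phi(\cdot,x_0)-\frac{\alpha_1+\alpha_2}{2}\|\cdot-x_0\|^2$. The known convergence conditions force $\psi$ to be strongly convex. We show that the second inertial step removes this restriction. If $\alpha_2>0$, $\|A\|^2<4\alpha_1$ and $\|A\|^2\le2(\alpha_1+\alpha_2)$, the iterates minimize any convex $\psi$ over the solution set, provided a Lagrange multiplier exists. The first two conditions are necessary, and the constant $2$ is optimal. The first two conditions are also necessary and sufficient for convergence with all smooth nonconvex regularizers of small curvature that are coercive and have the Kurdyka–Łojasiewicz property on the solution set. We find the admissible curvature with its sharp asymptotic constant.

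**Key words:** Implicit regularization; Two-step inertial extrapolation; Bregman distance; Linearized Bregman iteration; Kurdyka–Łojasiewicz property.

## 1 Introduction

In signal recovery the data are usually fitted by a whole affine space of vectors, so it matters which of them an algorithm returns. We study this question for an inertial method for the problem
$$\min_{x,y}\ f(x)+Q(x,y)+g(y).\tag{1.1}$$

Bolte et al. [1] introduced proximal alternating linearized minimization for (1.1). Boţ et al. [2] combined a Bregman distance with a Euclidean inertial term, and several inertial steps were used in [3, 4]. Guo and Zhao [5] brought these ideas together. With constant parameters, their algorithm is
$$\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\nabla_xQ(x_k,y_k)-\alpha_1(x_k-x_{k-1})-\alpha_2(x_{k-1}-x_{k-2})\rangle+D_{\phi_1}(x,x_k)\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)-\beta_1(y_k-y_{k-1})-\beta_2(y_{k-1}-y_{k-2})\rangle+D_{\phi_2}(y,y_k)\},
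\end{cases}\tag{1.2}$$
with $(x_{-2},y_{-2})=(x_{-1},y_{-1})=(x_0,y_0)$. They prove convergence to a critical point. Their parameter condition involves only the sum of the two inertial bounds, so it gives the second step no role of its own.

Take $f=g=0$ and $Q=\frac12\|Ax-b\|^2$, with $S=\{x:Ax=b\}$ nonempty. Then (1.2) becomes
$$\nabla\phi(x_{k+1})=\nabla\phi(x_k)-A^T(Ax_k-b)+\alpha_1(x_k-x_{k-1})+\alpha_2(x_{k-1}-x_{k-2}).\tag{1.3}$$
Without inertia this is mirror descent, whose limit minimizes $D_\phi(\cdot,x_0)$ over $S$; see [6, 7]. For example, the linearized Bregman iteration [8] minimizes $\eta\|x\|_1+\frac12\|x\|^2$, which gives a minimizer of $\|x\|_1$ once $\eta$ exceeds a threshold depending on the data [9]. Gunasekar et al. [6] considered two ways of adding momentum. Momentum in the dual variable preserves the limit, while momentum in the primal variable changes it in a way for which they obtain no formula. The inertia in (1.3) is of a third kind, since it adds primal differences to the dual variable.

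In this paper we show that (1.3) selects its limit according to
$$\psi(x)=D_\phi(x,x_0)-\frac a2\|x-x_0\|^2,\qquad a=\alpha_1+\alpha_2,\tag{1.4}$$
and we study which functions $\psi$ can be used. Let $\theta$ be the modulus of strong convexity of $\phi$. The condition in [5] is $2a<\theta-\|A\|^2$, and the descent arguments in [2, 4, 10] also need $a<\theta$. In that range $\psi$ is strongly convex. Our results reach $a=\theta$ and $a>\theta$.

- **Convex regularizers** (Theorems 3.1 and 3.2). If $\alpha_2>0$, $\|A\|^2<4\alpha_1$ and $\|A\|^2\le2a$, the iterates converge to a minimizer of $\psi$ on $S$. Neither smoothness nor strict convexity is needed. For $\alpha_2\ge\alpha_1$ this parameter range is exact. In general the constant $2$ cannot be increased.
- **Nonconvex regularizers** (Theorem 3.3). All smooth regularizers of small curvature are admissible exactly when $\alpha_2>0$ and $\|A\|^2<4\alpha_1$. The largest admissible curvature is asymptotic to $\frac{\alpha_2}{\alpha_1+2\alpha_2}\sigma^2$ as the least positive singular value $\sigma$ of $A$ tends to zero.

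Both statements fail for every one-step method, whatever $\alpha_1$ is.

After summation, (1.3) becomes an Arrow–Hurwicz method with negative momentum $-\alpha_2/a$. The plain Arrow–Hurwicz method need not converge on convex problems [11]. Dual extrapolation [12] and augmented Lagrangians [13] are established remedies, and we do not claim to be faster than these. Gidel et al. [14] discovered that negative momentum stabilizes unconstrained bilinear games, which corresponds to $\psi=0$ here. Our convex proof uses the multiplier method of Zames and Falb [15], brought into optimization in [16]. Its main new ingredient is an explicit multiplier with infinitely many terms that attains the constant $2$. The matching counterexample uses rotating orbits, an idea found in [17, 18].

Section 2 collects the tools. Section 3 identifies the regularizer and proves the main theorems. Section 4 applies them to signal recovery, including the two-block model of [5].

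## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\iota_S$ for the indicator function of $S$, and $\partial$ for the limiting subdifferential. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Bregman distance

A *kernel* is a proper, lower semicontinuous, strongly convex function $\phi$ on $\mathbb R^n$. Given $v_0\in\partial\phi(x_0)$, we set
$$D_\phi(x,x_0)=\phi(x)-\phi(x_0)-\langle v_0,x-x_0\rangle .$$
As in [8], we allow nondifferentiable kernels.

### 2.2 The Kurdyka–Łojasiewicz property

We use the Kurdyka–Łojasiewicz (KL) property in the following form. All proper lower semicontinuous semi-algebraic functions have this property.

**Lemma 2.1** ([1, Lemma 6]). *Let $F$ be a proper lower semicontinuous KL function that equals a finite constant $F_*$ on a compact set $\Omega$. There are $\varepsilon>0$ and a continuous concave $\varphi:[0,\varepsilon)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$, such that*
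$$\varphi'(F(x)-F_*)\operatorname{dist}(0,\partial F(x))\ge1$$
*whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $0<F(x)-F_*<\varepsilon$.*

### 2.3 Linear recursions

A real polynomial $p(z)=c_0+c_1z+c_2z^2+c_3z^3$ with $c_0>0$ is called *stable* if it has no zero in $|z|\le1$.

**Lemma 2.2** (Jury's test [19]). *The polynomial $p$ is stable if and only if $p(1)>0$, $p(-1)>0$ and $c_0^2-c_3^2>|c_0c_2-c_1c_3|$.*

**Remark 2.1.** Let $p$ be stable and let $\sum_ic_iu_{j-i}=f_j$ for $k<j\le T$. Then $u$ is the sum of two parts. The free part is determined by $u_k,u_{k-1},u_{k-2}$ and decays geometrically. The forced part has zero initial data. By Parseval's identity, the $\ell^2$ norms of the forced part and of its first differences are at most
$$\max_{|z|=1}\frac1{|p(z)|}\,\|f\|_{\ell^2}\qquad\text{and}\qquad\max_{|z|=1}\frac{|1-z|}{|p(z)|}\,\|f\|_{\ell^2}.$$

## 3 Implicit regularization by the two-step inertial Bregman algorithm

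Throughout, $A\ne0$, $S\ne\emptyset$, $\alpha_1,\alpha_2\ge0$ and $a=\alpha_1+\alpha_2>0$. We write $\Delta_k=x_k-x_{k-1}$, and $\Pi$ is the orthogonal projector onto $\ker A$.

**Algorithm 3.1.** Choose a kernel $\phi$, a point $x_0$ and $v_0\in\partial\phi(x_0)$. Put $x_{-2}=x_{-1}=x_0$. For $k\ge0$, let
$$\begin{cases}v_{k+1}=v_k-A^T(Ax_k-b)+\alpha_1\Delta_k+\alpha_2\Delta_{k-1},\\ x_{k+1}=\arg\min_x\{\phi(x)-\langle v_{k+1},x\rangle\}.\end{cases}\tag{3.1}$$

**Remark 3.1.** For differentiable $\phi$ this is (1.3). We call the function $\psi$ in (1.4) the *implicit regularizer*. Conversely, suppose that $0\in\partial R(x_0)$ and that $\phi=R+\frac a2\|\cdot\|^2$ is a kernel. Then the choice $v_0=ax_0$ gives $\psi=R-R(x_0)$.

### 3.1 Identification of the regularizer

**Lemma 3.1.** *Put $r_k=v_k-v_0-a(x_k-x_0)$ and $\lambda_k=-\sum_{j=0}^{k-1}(Ax_j-b)$. For $k\ge0$,*
$$r_k\in\partial\psi(x_k),\qquad r_k+a\Delta_k+\alpha_2\Delta_{k-1}=A^T\lambda_k,\qquad\lambda_{k+1}=\lambda_k-(Ax_k-b).\tag{3.2}$$
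*If $\phi$ is continuously differentiable and $x_k\to\bar x$, then $\bar x$ is a critical point of $\psi$ on $S$, that is, $\bar x\in S$ and $\Pi\nabla\psi(\bar x)=0$.*

*Proof.* The inclusion follows from $v_k\in\partial\phi(x_k)$. The first line of (3.1) is equivalent to
$$r_k-r_{k-1}+a(\Delta_k-\Delta_{k-1})+\alpha_2(\Delta_{k-1}-\Delta_{k-2})+A^T(Ax_{k-1}-b)=0,\qquad k\ge1.\tag{3.3}$$
Since $r_0=\Delta_0=\Delta_{-1}=0$, summing gives (3.2). For the last claim, pass to the limit in (3.3) and (3.2). ∎

Along an eigenvector of $A^TA$ with eigenvalue $q$, the linear part of (3.3) has the polynomial
$$P_q(z)=(1-z)^2(a+\alpha_2z)+qz .$$
For $0<t\le\pi$, put $z=e^{-it}$, $s=|1-z|^2=2-2\cos t$ and $\omega=s(a+\alpha_2\cos t)$. Since $(1-z)^2=-sz$, we have
$$K_q(t):=\frac{P_q(z)}{1-z}=\frac{e^{-it/2}}{2i\sin(t/2)}\,\bigl(q-\omega+i\alpha_2s\sin t\bigr).\tag{3.4}$$

**Lemma 3.2.** *(i) If $\alpha_2>0$ and $0<q<4\alpha_1$, then $P_q$ is stable.*

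*(ii) Let $u$ be a unit eigenvector of $A^TA$ with eigenvalue $q>0$. Let $x^*\in S$, $\langle u,x_0-x^*\rangle\ne0$, $0\le\ell<a$ and*
$$\psi(x)=\tfrac\ell2\|\Pi(x-x_0)\|^2-\tfrac\ell2\langle u,x-x_0\rangle^2 .$$
*If $\{x_k\}$ converges, then*
$$q<4\alpha_1-2\ell\qquad\text{and}\qquad\ell(a+\alpha_2-\ell)<\alpha_2q.\tag{3.5}$$

*Proof.* Put $h=a-\ell$, $B(z)=h-\alpha_1z-\alpha_2z^2$ and $p(z)=(1-z)B(z)+qz$. Then $p(1)=q$ and $p(-1)=4\alpha_1-2\ell-q$. The third condition of Lemma 2.2 reads
$$h^2-\alpha_2^2>|\alpha_1(h+\alpha_2)-\alpha_2q|.\tag{3.6}$$
For $\ell=0$ we have $p=P_q$, and (3.6) becomes $0<\alpha_2q<2\alpha_1(a+\alpha_2)$. This proves (i).

In (ii), the numbers $\zeta_k=\langle u,x_k-x^*\rangle$ satisfy
$$h(\zeta_{k+1}-\zeta_k)=-q\zeta_k+\alpha_1(\zeta_k-\zeta_{k-1})+\alpha_2(\zeta_{k-1}-\zeta_{k-2}).$$
Their only possible limit is $0$, and $\sum_{k\ge0}\zeta_kz^k=\zeta_0B(z)/p(z)$. The polynomials $B$ and $p$ have no common zero, so convergence forces $p$ to be stable. Now $p(-1)>0$ and (3.6) give (3.5), because $h^2-\alpha_2^2-\alpha_1(h+\alpha_2)=-\ell(h+\alpha_2)$. ∎

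**Remark 3.2.** With one inertial step, *every* nonconvex $C^2$ regularizer causes instability on some problem. Indeed, let $\alpha_2=0$ and choose $\bar x$ at which $\nabla^2\phi$ has an eigenvalue $h<\alpha_1$. Take $A=\sqrt q\,I$ with any $q>0$, and $b=A\bar x$. The eigenvalues of the linearization of (1.3) at $\bar x$ include the roots of $hZ^2+(q-h-\alpha_1)Z+\alpha_1$. Their product is $\alpha_1/h>1$.

### 3.2 Convex regularizers

**Assumption 3.1.** $\alpha_2>0$, $\ \|A\|^2<4\alpha_1$ and $\|A\|^2\le2(\alpha_1+\alpha_2)$.

We shall add up the subgradient inequalities between $x_k$ and $x_{k+j}$ with weights depending on $j$. The weights must be nonnegative, and they should cancel the factor $e^{-it/2}$ in (3.4). The following weights do so exactly for $t\le\pi/2$. We write $\xi_-=\max\{-\xi,0\}$.

**Lemma 3.3.** *For nonzero integers $j$, let $\mu_j=\frac1{(2j-1)(2j+3)}$ if $j\equiv0$ or $1\pmod4$, and $\mu_j=0$ otherwise. Then $\mu_j\ge0$, and for $0\le t\le\pi$,*
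$$M_0(t):=\sum_{j\ne0}\mu_j(1-e^{-ijt})=\frac\pi8\,e^{it/2}\bigl(\sin t-i\sqrt2\,(\cos t)_-\bigr).\tag{3.7}$$

*Proof.* Put $c_j=\frac1{(2j-1)(2j+3)}$ for $j\in\mathbb Z$. Then $c_j=c_{-j-1}$, and $c_j>0$ unless $j\in\{-1,0\}$. Hence $\mu_j\ge0$.

For $m\ge0$, put $\xi_m=m+\frac12$. Let $\epsilon_m=1$ if $m\equiv0,1\pmod4$, and $\epsilon_m=-1$ otherwise. Direct integration gives
$$\int_0^\pi\sin t\,\cos\xi_mt\,dt=\frac1{1-\xi_m^2}=-4c_m,\qquad\int_0^\pi\sqrt2(\cos t)_-\sin\xi_mt\,dt=\frac{\sqrt2\sin(\pi\xi_m/2)}{1-\xi_m^2}=-4\epsilon_mc_m .$$
Both $\{\cos\xi_mt\}$ and $\{\sin\xi_mt\}$ are orthogonal bases of $L^2(0,\pi)$, with squared norms $\pi/2$. Therefore, with uniform convergence,
$$\frac\pi8\bigl(\sin t-i\sqrt2(\cos t)_-\bigr)=-\sum_{m\ge0}c_me^{-i\epsilon_m\xi_mt}.$$
The integer $j=\epsilon_m\xi_m-\frac12$ runs once through all integers congruent to $0$ or $1$ modulo $4$, and $c_j=c_m$. So the right side of (3.7) equals $\frac13-\sum_{j\ne0}\mu_je^{-ijt}$. Setting $t=0$ gives $\sum\mu_j=\frac13$, which proves (3.7). ∎

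For an absolutely summable sequence $e=(e_k)_{k\in\mathbb Z}$ in $\mathbb R^n$, define
$$(\mathcal Ke)_k=a(e_k-e_{k-1})+\alpha_2(e_{k-1}-e_{k-2})+A^TA\sum_{j<k}e_j,$$
$$W(e)^2=\Bigl\|A\sum_ke_k\Bigr\|^2+\sum_k\|Ae_k\|^2+\sum_k\|e_k-e_{k-1}\|^2 .$$

**Lemma 3.4.** *Under Assumption 3.1 there are $\varepsilon,c>0$ and nonnegative weights $\nu_j=O(j^{-2})$, depending only on $\alpha_1,\alpha_2,\|A\|$, such that the operator*
$$(\mathcal Ne)_k=\varepsilon e_k+\sum_{j\ne0}\nu_j(e_k-e_{k+j})$$
*satisfies $\sum_k\langle(\mathcal Ke)_k,(\mathcal Ne)_k\rangle\ge cW(e)^2$ for every such $e$.*

*Proof.* Let $0\le q\le\|A\|^2$. By (3.4) and (3.7),
$$\operatorname{Re}(M_0K_q)=\frac{\pi}{16\sin(t/2)}\Bigl(\alpha_2s\sin^2t+\sqrt2(\cos t)_-(\omega-q)\Bigr).\tag{3.8}$$
The quantity $\omega$ is a concave function of $\cos t$. It equals $2a$ at $t=\pi/2$ and $4\alpha_1$ at $t=\pi$. Hence $\omega\ge q$ on $[\pi/2,\pi]$, strictly at $\pi$, and (3.8) is positive on $(0,\pi]$.

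To treat small $t$, put $M_1=1+\tau(1-z)$ with $\tau=\frac12+\frac{\alpha_2}{2(a+\alpha_2)}$. Then
$$\operatorname{Re}(M_1K_q)=q\Bigl(\tau\cos t-\frac12\Bigr)+s\Bigl(\frac{a+\alpha_2(1+2\cos t)}2-\tau(a\cos t+\alpha_2\cos2t)\Bigr).$$
At $t=0$ the two brackets equal $\tau-\frac12>0$ and $\alpha_2/2>0$. Thus $\operatorname{Re}(M_1K_q)\ge c(q+s)$ on some interval $(0,t_1]$. On $[t_1,\pi]\times[0,\|A\|^2]$ this expression is bounded, while (3.8) has a positive minimum. For small $\varepsilon>0$, the function $M=M_0+\varepsilon M_1$ therefore satisfies
$$\operatorname{Re}(MK_q)\ge c(q+s),\qquad0<t\le\pi.\tag{3.9}$$
We have $M=\varepsilon+\sum\nu_j(1-z^j)$, where $\nu_1=\mu_1+\varepsilon\tau$ and $\nu_j=\mu_j$ otherwise.

By diagonalizing $A^TA$, we may assume that $e$ is scalar and $A^TA=q$. Put $\hat e(t)=\sum e_kz^k$. We claim that
$$\sum_k(\mathcal Ke)_k(\mathcal Ne)_k=\frac{\varepsilon q}2\Bigl(\sum_ke_k\Bigr)^2+\frac1\pi\int_0^\pi\operatorname{Re}(MK_q)\,|\hat e|^2\,dt.\tag{3.10}$$
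Parseval's identity handles all terms except those containing $\Sigma_k=\sum_{j<k}e_j$. For these,
$$\sum_k\Sigma_ke_k=\frac12\Bigl(\sum_ke_k\Bigr)^2-\frac12\sum_ke_k^2,\qquad\sum_k\Sigma_k(e_k-e_{k+j})=\sum_k(\Sigma_k-\Sigma_{k-j})e_k .$$
The first identity agrees with (3.10), because $\operatorname{Re}\frac z{1-z}=-\frac12$. In the second, $\Sigma_k-\Sigma_{k-j}$ is a finite convolution of $e$ with symbol $z(1-z^j)/(1-z)$, so Parseval's identity applies again. This symbol is bounded by $C\sqrt{|j|/t}$, which justifies summing over $j$ under the integral. This proves (3.10), and (3.9) finishes the proof. ∎

We call $(x^*,\lambda^*)$ a *KKT pair* if $x^*\in S$ and $A^T\lambda^*\in\partial\psi(x^*)$. One exists, for example, when $\psi$ is finite, convex and attains its minimum on $S$.

**Lemma 3.5.** *Let Assumption 3.1 hold, let $\psi$ be convex and let $(x^*,\lambda^*)$ be a KKT pair. Consider any sequences satisfying (3.2) for $k\ge0$, with arbitrary $x_{-2},x_{-1},\lambda_0$. Put*
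$$\delta=\|x_{-2}-x^*\|+\|x_{-1}-x^*\|+\|\lambda_0-\lambda^*\|,\qquad G(x)=\psi(x)-\psi(x^*)-\langle\lambda^*,Ax-b\rangle\ge0 .$$
*Then, with $C$ depending only on $\alpha_1,\alpha_2,\|A\|$,*
$$\sup_{k\ge0}\bigl(\|x_k-x^*\|^2+\|\lambda_k-\lambda^*\|^2\bigr)+\sum_{k\ge0}\bigl(G(x_k)+\|Ax_k-b\|^2+\|\Delta_{k+1}\|^2\bigr)\le C\delta^2.\tag{3.11}$$

*Proof.* Fix $T\ge1$. Put $e_k=0$ for $k<0$ and $e_k=x_k-x^*$ for $0\le k\le T$. For $k>T$, define $e_k$ by requiring $(\mathcal Ne)_k=0$, that is,
$$(\varepsilon+\nu)e_k=\sum_j\nu_je_{k+j},\qquad\nu=\sum_j\nu_j.\tag{3.12}$$
This is a fixed-point equation in $\ell^1$ with contraction factor $\nu/(\varepsilon+\nu)$. So it has an absolutely summable solution. Write $W=W(e)$.

For $0\le k\le T$, let $g_k=r_k-A^T\lambda^*\in\partial G(x_k)$. Define
$$F(w)=\max\Bigl\{0,\ \max_{0\le k\le T}\bigl[G(x_k)+\langle g_k,w-e_k\rangle\bigr]\Bigr\}.$$
This function is convex and Lipschitz, and $0\le F\le G(x^*+\cdot)$. Hence $F(0)=0$, and for $0\le k\le T$ we have $F(e_k)=G(x_k)$ and $g_k\in\partial F(e_k)$. Put $g_k=0\in\partial F(0)$ for $k<0$, and choose any $g_k\in\partial F(e_k)$ for $k>T$. Then
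$$\langle g_k,e_k\rangle\ge F(e_k),\qquad\sum_{k\in\mathbb Z}\langle g_k,e_k-e_{k+j}\rangle\ge\sum_{k\in\mathbb Z}\bigl(F(e_k)-F(e_{k+j})\bigr)=0,$$
where the series converge absolutely. Since $\langle g_k,(\mathcal Ne)_k\rangle=0$ for $k<0$ and for $k>T$, it follows that
$$\sum_{k=0}^T\langle g_k,(\mathcal Ne)_k\rangle\ge\varepsilon\sum_{k=0}^TG(x_k).\tag{3.13}$$

By (3.2), for $0\le k\le T$,
$$g_k=A^T(\lambda_0-\lambda^*)+f_k-(\mathcal Ke)_k,$$
where $f_0=\alpha_1(x_{-1}-x^*)+\alpha_2(x_{-2}-x^*)$, $f_1=\alpha_2(x_{-1}-x^*)$ and $f_k=0$ for $k\ge2$. Also $\langle(\mathcal Ke)_k,(\mathcal Ne)_k\rangle=0$ for $k<0$ and for $k>T$. Thus (3.13) and Lemma 3.4 give
$$cW^2+\varepsilon\sum_{k=0}^TG(x_k)\le C\delta\Bigl(\Bigl\|A\sum_{k\ge0}(\mathcal Ne)_k\Bigr\|+\|(\mathcal Ne)_0\|+\|(\mathcal Ne)_1\|\Bigr).\tag{3.14}$$

We now bound the bracket by $CW$. Since $\|e_k-e_{k+j}\|\le\sqrt{|j|}\,W$ and $\sum\nu_j\sqrt{|j|}<\infty$,
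$$\|(\mathcal Ne)_k-\varepsilon e_k\|\le CW\qquad\text{for all }k.\tag{3.15}$$
As $e_{-1}=0$, this bounds the last two terms. For the first term, note that $\sum_{k\in\mathbb Z}(\mathcal Ne)_k=\varepsilon\sum e_k$. The tails $\tau_l=\sum_{|j|>l}\nu_j$ are square summable, so
$$\sum_{k<0}\|A(\mathcal Ne)_k\|\le\sum_{l\ge0}\tau_l\|Ae_l\|\le CW .$$
Hence (3.14) yields $W\le C\delta$ and $\sum_{k=0}^TG(x_k)\le C\delta^2$. Since $T$ is arbitrary, the series in (3.11) is bounded as claimed.

Next, (3.15) at $k=T+1$ gives $\|e_{T+1}\|\le CW$, and so $\|x_T-x^*\|\le C\delta$. Finally, apply $A$ to (3.12), take norms and sum over $k>T$. This gives
$$\varepsilon\sum_{k>T}\|Ae_k\|\le\sum_{l\ge0}\tau_l\|Ae_{T-l}\|\le CW .$$
Therefore $\|\lambda_{T+1}-\lambda_0\|=\|A\sum_{k\le T}e_k\|\le C\delta$. The remaining terms $x_0$ and $\lambda_1$ are covered by $\|e_0\|\le W$. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $\psi$ is convex and has a KKT pair $(x^*,\lambda^*)$. Then the sequence generated by Algorithm 3.1 converges to a minimizer of $\psi$ on $S$. Moreover, with $\delta=\|x_0-x^*\|+\|\lambda^*\|$, the averages $\bar x_T=\frac1T\sum_{k=0}^{T-1}x_k$ satisfy*
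$$\|A\bar x_T-b\|\le\frac{C\delta}T,\qquad|\psi(\bar x_T)-\psi(x^*)|\le\frac{C\delta^2}T,$$
*where $C$ depends only on $\alpha_1,\alpha_2,\|A\|$.*

*Proof.* By Lemma 3.5, $(x_k,\lambda_k)$ is bounded, $\Delta_k\to0$ and $Ax_k\to b$. Let $(x_{k_i},\lambda_{k_i})\to(\bar x,\bar\lambda)$. By (3.2) and the closedness of $\partial\psi$, this limit is a KKT pair. Apply Lemma 3.5 with this pair, starting at time $k_i$. The corresponding value of $\delta$ tends to zero as $i\to\infty$, so the whole sequence converges to $\bar x$.

The estimates follow from $A\bar x_T-b=-\lambda_T/T$ and $0\le G(\bar x_T)\le\frac1T\sum_kG(x_k)$. ∎

**Theorem 3.2.** *(i) For every $A\neq0$, the convergence assertion of Theorem 3.1 fails for some convex $\psi$ and some $x_0$ if $\alpha_2=0$ or $\|A\|^2\ge4\alpha_1$. In particular, Assumption 3.1 is necessary and sufficient when $\alpha_2\ge\alpha_1$.*

*(ii) For every $q>2$ there is $\beta>0$ with the following property. If $\alpha_2\le\beta a$, $A=\sqrt{qa}\,I_7$ and $b=0$, then for some starting point and some finite convex $\psi$, the iterates are eventually periodic and do not converge.*

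*Proof.* (i) Apply Lemma 3.2(ii) with $\ell=0$ to the largest eigenvalue. If $\alpha_2\ge\alpha_1$, then $4\alpha_1\le2a$, so the third condition of Assumption 3.1 follows from the second.

(ii) By scaling we may take $a=1$. We first construct a periodic orbit in $\mathbb C^3=\mathbb R^6$. Choose a multiple $N\ge8$ of $4$ so large that the frequencies $t_l=\frac\pi2+\frac{2\pi l}N$, $l=-1,0,1$, satisfy $s(t_l)<q$. Choose $c_l>0$ so that the numbers
$$\frac{c_l^2\,(q-s(t_l))}{2\sin(t_l/2)}$$
equal $\frac14,\frac12,\frac14$ respectively. Put
$$w_k=(c_le^{ikt_l})_l,\qquad g_k=(-K_q(t_l)c_le^{ikt_l})_l .$$
These $N$-periodic sequences satisfy (3.3) in the roles of $x_k$ and $r_k$. When $\alpha_2=0$, formula (3.4) gives
$$\langle g_k,w_k-w_{k+j}\rangle=h(\tfrac12)-h(j+\tfrac12),\qquad h(\xi)=\sin\frac{\pi\xi}2\,\cos^2\frac{\pi\xi}N .$$
At half-integers the sine has modulus $1/\sqrt2$. The second factor is largest there only at $\xi\equiv\pm\frac12\pmod N$, and $h(-\frac12)<0$. Hence
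$$\langle g_k,w_k-w_{k+j}\rangle>0\qquad\text{for }j\not\equiv0\pmod N.\tag{3.16}$$
These are finitely many strict inequalities. They persist, with the same $c_l$, for $0\le\alpha_2\le\beta$ if $\beta$ is small.

A seventh coordinate lets the algorithm enter this orbit from rest. Put $\zeta_0=2$, $\zeta_1=1$ and $\zeta_k=0$ for $k\ge2$. For $B>0$, set $x_k=(w_k,B\zeta_k)$ for $k\ge0$, and $x_{-2}=x_{-1}=x_0$. Then (3.3) has a solution $r_k=(\tilde g_k,B\rho_k)$ in which $\tilde g_k=g_k$ for $k\ge2$, the vectors $\tilde g_0,\tilde g_1$ do not depend on $B$, and
$$\rho_0=0,\quad\rho_1=1-2q,\quad\rho_2=1+\alpha_2-3q,\quad\rho_3=\alpha_2-3q,\quad\rho_k=-3q\ \ (k\ge4).$$
We have $\rho_0>\rho_1>\rho_2\ge\rho_k$ for $k\ge2$. Put $F_k=0$ for $k\ge2$, and choose $F_1\in(\rho_2,\rho_1)$ and $F_0-F_1\in(\rho_1,\rho_0)$. Then $F_j>F_k+\rho_k(\zeta_j-\zeta_k)$ whenever $\zeta_j\ne\zeta_k$. Only finitely many distinct data occur, so for large $B$,
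$$B^2F_j\ge B^2F_k+\langle r_k,x_j-x_k\rangle$$
for all such pairs. For $j,k\ge2$ the same inequality follows from (3.16).

Consequently the polyhedral function $F=\max_k\{B^2F_k+\langle r_k,\cdot-x_k\rangle\}$ has $r_k\in\partial F(x_k)$ for all $k\ge0$. Algorithm 3.1 with $\phi=F+\frac12\|\cdot\|^2$ and $v_0=r_0+x_0$ generates $\{x_k\}$. Its implicit regularizer differs from $F$ by an affine function. ∎

### 3.3 Nonconvex regularizers

**Assumption 3.2.** The gradient $\nabla\psi$ is $\ell$-Lipschitz on $\mathbb R^n$ with $0<\ell<a$, and $\psi+\iota_S$ is a coercive KL function.

Suppose that $\alpha_2>0$ and $\|A\|^2<4\alpha_1$. With $q$ ranging over the positive eigenvalues of $A^TA$, put
$$\kappa_0=\min_q\min_{|z|=1}|P_q(z)|,\qquad\kappa_1=\min_q\inf_{0<t\le\pi}|K_q(t)|.$$
Lemma 3.2(i) gives $\kappa_1\ge\kappa_0/2>0$.

**Lemma 3.6.** *Let $\alpha_2>0$ and $\|A\|^2<4\alpha_1$. Suppose that Assumption 3.2 holds with*
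$$\ell<\kappa_1,\qquad\rho:=\alpha_1-\frac\ell2-\frac{\ell^2\kappa_1}{\kappa_0(\kappa_1-\ell)}>0.\tag{3.17}$$
*Then $\sum_k\|\Delta_k\|<\infty$, and $\{x_k\}$ converges to a critical point of $\psi$ on $S$.*

*Proof.* Let $p_k$ be the projection of $x_k$ onto $S$. Put $u_k=x_k-p_k$, $d_k=p_k-p_{k-1}$ and
$$\xi_k=\|u_k\|+\|u_{k-1}\|+\|u_{k-2}\|+\|d_k\|+\|d_{k-1}\| .$$
Fix $0\le k<T$, and let $\|\cdot\|_*$ be the $\ell^2$ norm over the indices $k<j\le T$. The constants below do not depend on $k$ or $T$.

Project (3.3) onto $(\ker A)^\perp$. In an eigenbasis of $A^TA$, this is a system of recursions for $u_j$ with the stable polynomials $P_q$. The forcing has norm at most $\|r_j-r_{j-1}\|\le\ell\|\Delta_j\|$. Since $u_j-u_{j-1}=\Delta_j-d_j$, Remark 2.1 gives
$$\|u\|_*\le\frac\ell{\kappa_0}\|\Delta\|_*+C\xi_k,\qquad\|\Delta-d\|_*\le\frac\ell{\kappa_1}\|\Delta\|_*+C\xi_k .$$
Eliminating $\|\Delta\|_*$, we get
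$$\|u\|_*\le\frac{\ell\kappa_1}{\kappa_0(\kappa_1-\ell)}\|d\|_*+C\xi_k.\tag{3.18}$$

Projecting (3.2) onto $\ker A$ gives
$$\Pi\nabla\psi(x_j)=-ad_j-\alpha_2d_{j-1}.\tag{3.19}$$
By the Lipschitz continuity of $\nabla\psi$,
$$\begin{aligned}\psi(p_j)-\psi(p_{j-1})&\le\langle\nabla\psi(p_j),d_j\rangle+\tfrac\ell2\|d_j\|^2\\&\le-\bigl(a-\tfrac\ell2\bigr)\|d_j\|^2+\tfrac{\alpha_2}2\bigl(\|d_j\|^2+\|d_{j-1}\|^2\bigr)+\ell\|u_j\|\|d_j\|.\end{aligned}$$
Summing and using (3.18), we obtain
$$\psi(p_T)-\psi(p_k)\le-\rho\|d\|_*^2+C\ell\,\xi_k\|d\|_*+\tfrac{\alpha_2}2\|d_k\|^2.\tag{3.20}$$
By (3.18), $\sum_{j=k}^T\xi_j^2\le C(\|d\|_*^2+\xi_k^2)$. Young's inequality therefore gives constants $c_1,C_1>0$ such that
$$c_1\sum_{j=k}^T\xi_j^2\le\psi(p_k)-\psi(p_T)+C_1\xi_k^2.\tag{3.21}$$

Taking $k=0$ and using coercivity, we see that $\{p_k\}$ is bounded and $\sum\xi_j^2<\infty$. Moreover, $\limsup_T\psi(p_T)\le\psi(p_k)+C_1\xi_k^2$ for every $k$. So $\psi(p_k)$ has a limit $\psi_*$, and
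$$E_k:=c_1\sum_{j\ge k}\xi_j^2\le\psi(p_k)-\psi_*+C_1\xi_k^2 .$$
If some $E_k$ vanishes, the sequence is eventually constant. So assume that $E_k>0$ for all $k$.

Apply Lemma 2.1 to $\psi+\iota_S$ on the set of cluster points of $\{p_k\}$. By (3.19),
$$\operatorname{dist}\bigl(0,\partial(\psi+\iota_S)(p_k)\bigr)=\|\Pi\nabla\psi(p_k)\|\le C\xi_k .$$
For each large $k$, either $E_k\le2C_1\xi_k^2$ or $\psi(p_k)-\psi_*\ge E_k/2$. In the second case $C\xi_k\varphi'(E_k/2)\ge1$, because $\varphi'$ is nonincreasing. In both cases the concave function $\Phi(E)=\sqrt E+\varphi(E/2)$ satisfies $\Phi'(E_k)\xi_k\ge c$. Hence
$$\Phi(E_k)-\Phi(E_{k+1})\ge c_1\Phi'(E_k)\xi_k^2\ge c\,\xi_k .$$
It follows that $\sum\|\Delta_k\|\le\sum\xi_k<\infty$. Lemma 3.1 identifies the limit. ∎

Let $\ell^*$ be the supremum of the numbers $\ell\in(0,a)$ such that Algorithm 3.1 converges for every start and kernel satisfying Assumption 3.2 with constant $\ell$. Put $\ell^*=0$ if there is no such number. By Lemma 3.1, the limit is always a critical point of $\psi$ on $S$.

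**Theorem 3.3.** *(i) We have $\ell^*>0$ if and only if $\alpha_2>0$ and $\|A\|^2<4\alpha_1$.*

*(ii) Fix $\alpha_1,\alpha_2>0$ and $\bar q<4\alpha_1$, and let $\sigma$ be the least positive singular value of $A$. Uniformly over all dimensions and all consistent systems with $\|A\|^2\le\bar q$,*
$$\ell^*=\Bigl(\frac{\alpha_2}{\alpha_1+2\alpha_2}+o(1)\Bigr)\sigma^2\qquad\text{as }\sigma\to0 .$$

*Proof.* (i) Under the stated conditions, (3.17) holds for small $\ell$. Conversely, the function in Lemma 3.2(ii) satisfies Assumption 3.2 when $\ell>0$, because its second term is constant on $S$. Then (3.5) with $q=\|A\|^2$ gives both conditions.

(ii) Put $\ell=\vartheta\alpha_2\sigma^2/(a+\alpha_2)$ with $\vartheta>0$ fixed. If $\vartheta>1$ and $\sigma$ is small, (3.5) fails for $q=\sigma^2$. This gives the upper bound.

For the lower bound, we first estimate $P_q$ and $K_q$ as $q\to0$. By (3.4),
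$$|P_q|=|q-\omega+i\alpha_2s\sin t|,\qquad|K_q|=|P_q|/\sqrt s,\qquad\omega\ge\alpha_1s .$$
If $|q-\omega|\ge q^{1/4}\max\{q,\omega\}$, then $|P_q|\ge q^{5/4}$ and $|K_q|\ge\sqrt{\alpha_1}\,q^{3/4}$. Otherwise $\omega=(1+o(1))q$. In that case $t\to0$ and $s=(1+o(1))q/(a+\alpha_2)$, so
$$|P_q|\ge\alpha_2s\sin t\ge cq^{3/2},\qquad|K_q|\ge(1-o(1))\frac{\alpha_2q}{a+\alpha_2}.$$
These last two bounds therefore hold for all $t$ when $q$ is small. For $q$ in a compact subset of $(0,4\alpha_1)$, both moduli are bounded away from zero by Lemma 3.2(i). Consequently
$$\kappa_0\ge c\sigma^3,\qquad\kappa_1\ge(1-o(1))\frac{\alpha_2\sigma^2}{a+\alpha_2}.$$
If $\vartheta<1$ and $\sigma$ is small, then $\ell/\kappa_1$ stays below a constant less than $1$, and $\rho=\alpha_1-O(\sigma)>0$. Lemma 3.6 applies. ∎

## 4 Applications

### 4.1 Signal recovery

One extra term removes the quadratic bias of the linearized Bregman iteration.

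**Corollary 4.1.** *Let $\|A\|^2<2$ and $\eta>0$. Starting from zero, the iteration*
$$v_{k+1}=v_k-A^T(Ax_k-b)+\tfrac12(x_k-x_{k-2}),\qquad x_{k+1}=\operatorname{sign}(v_{k+1})\max\{|v_{k+1}|-\eta,0\},$$
*with componentwise thresholding, converges to a minimizer of $\|x\|_1$ on $S$.*

*Proof.* Apply Theorem 3.1 with $\alpha_1=\alpha_2=\frac12$ and $\phi=\eta\|\cdot\|_1+\frac12\|\cdot\|^2$. ∎

No lower bound on $\eta$ is needed, and any norm can replace $\|\cdot\|_1$. In particular, the same extra term makes singular value thresholding [20] converge to an exact minimizer of the nuclear norm for every threshold.

The $L_{1/2}$ penalty of [5] can also be produced implicitly, after smoothing.

**Corollary 4.2.** *Let $\alpha_2>0$, $\|A\|^2<4\alpha_1$ and $R(x)=\sum_i(x_i^2+\varepsilon^2)^{1/4}$ with $\varepsilon>0$. For all small $\eta>0$, iteration (1.3) with $\phi=\eta R+\frac a2\|\cdot\|^2$ and $x_0=0$ converges to a critical point $\bar x$ of $R$ on $S$. Moreover, $R(\bar x)\le R(A^\dagger b)+O(\eta)$ as $\eta\to0$.*

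*Proof.* The function $R$ is coercive and semi-algebraic, $\nabla R(0)=0$, and $\nabla R$ is $\frac12\varepsilon^{-3/2}$-Lipschitz. So Lemma 3.6 applies. In (3.20) take $k=0$, where $d_0=0$ and $p_0=A^\dagger b$. As $\ell\to0$, the constant $C$ stays bounded and $\rho\to\alpha_1$. The right side is therefore at most $O(\ell^2)=O(\eta^2)$. Divide by $\eta$ and let $T\to\infty$. ∎

### 4.2 The two-block model

Consider the signal recovery model of [5, Section 4.2] with its explicit penalty removed:
$$f(x)=\tfrac12\|Ax-b\|^2,\qquad Q(x,y)=\tfrac\gamma2\|x-y\|^2,\qquad g=0,\qquad\gamma>0 .$$
Here the alternation also contributes to the regularizer.

**Proposition 4.1.** *Let $\phi_1,\phi_2$ be continuously differentiable and $x_0=y_0$. If (1.2) converges, its limit is $(\bar x,\bar x)$, where $\bar x$ is a critical point on $S$ of*
$$D_{\phi_1+\phi_2}(x,x_0)-\frac{\alpha_1+\alpha_2+\beta_1+\beta_2+\gamma}2\|x-x_0\|^2 .$$

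*Proof.* Passing to the limit in the two optimality conditions gives $\bar x=\bar y\in S$. Now add the two conditions and apply $\Pi$. The gradient of $f$ disappears, and the coupling terms add up to
$$\gamma(x_k-y_k)+\gamma(y_k-x_{k+1})=-\gamma(x_{k+1}-x_k).$$
All the terms telescope, and summing over $k$ gives the claim. ∎

The convergence theorems also apply to this model. Take $\phi_1=\frac\gamma2\|\cdot\|^2$ and $\alpha_1=\alpha_2=0$. Then
$$\gamma(y_k-x_{k+1})=A^TH^2(Ay_k-b),\qquad H=(I+AA^T/\gamma)^{-1/2}.$$
So $\{y_k\}$ follows Algorithm 3.1 with data $(HA,Hb)$, kernel $\phi_2$ and parameters $\beta_1,\beta_2$. The solution set is unchanged, and $\|HA\|^2<\gamma$. Thus Theorem 3.1 and Theorem 3.3(i) give convergence for every matrix $A$, provided that $\beta_2>0$ and $\gamma\le\min\{4\beta_1,2(\beta_1+\beta_2)\}$.

## 5 Conclusion

On linear systems, the Euclidean inertia of the two-step inertial Bregman algorithm subtracts a quadratic from the regularizer defined by the kernel. The second inertial step keeps the method convergent when this subtraction uses up all the strong convexity of the kernel, and slightly beyond that point. The method can then minimize nonsmooth convex regularizers exactly and find critical points of smooth nonconvex ones.

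The parameter range is exact for nonconvex regularizers, and for convex regularizers when $\alpha_2\ge\alpha_1$. For a fixed ratio $0<\alpha_2/\alpha_1<1$ we have not determined the exact convex threshold for $\|A\|^2$. It lies between $2(\alpha_1+\alpha_2)$ and $4\alpha_1$, and the lower value is asymptotically sharp as $\alpha_2/\alpha_1\to0$.
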